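\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}

\title{Complexity classification of box-constrained\\ bi-criteria problems of rating alternatives through\\ pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of rating $n$ alternatives from pairwise comparisons under two criteria when each rating is confined to an interval. For the log-Chebyshev error, all Pareto-optimal solutions are known in compact form. We determine which other errors admit a compact solution. Let the error be the sum of the values of a convex, piecewise twice continuously differentiable loss at the logarithmic residuals. If the loss is piecewise linear or quadratic, we describe all Pareto-optimal solutions in polynomial time. For every other loss, the top-rated alternative can change $2^{\Omega(\sqrt{n})}$ times along the Pareto front, and it is NP-hard to decide whether a given alternative is ever on top. If the second derivative of the loss is not constant, there can be $2^{\Omega(n)}$ changes, and both results hold for data from a fixed finite scale. When comparisons may be missing, the quadratic loss, which underlies the weighted geometric mean method, becomes intractable too. Thus the $\ell_p$ error is tractable exactly for $p=1,2,\infty$ with complete comparisons, and exactly for $p=1,\infty$ with incomplete ones. The error minimized by the principal eigenvector is also shown to be intractable.
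\end{abstract}

\section{Introduction}

Many methods are available to turn pairwise comparisons of alternatives into ratings \cite{Choo}. With one criterion and no constraints, the common methods are all easy to apply. With several criteria and bounds on the ratings, one wants to know the whole set of Pareto-optimal ratings, and in particular which alternatives can come first. It is then natural to ask for which methods this set can be found.

\subsection{Methods for one criterion}

The comparisons form a positive matrix $\bm{A}=(a_{ij})$ with $a_{ji}=1/a_{ij}$, and one seeks a positive vector $\bm{x}=(x_i)$ whose ratios $x_i/x_j$ are close to $a_{ij}$. The eigenvector method \cite{Saaty} takes the Perron vector of $\bm{A}$. Approximation methods in logarithmic scale minimize a measure of the residuals $\log(x_i/x_j)-\log a_{ij}$. The sum of squares gives the geometric mean method \cite{Crawford}, which also applies to incomplete matrices \cite{Bozoki}. The sum of absolute values is used in \cite{Cook}. The largest absolute value gives log-Chebyshev approximation, which is solved by means of tropical algebra \cite{Elsner}.

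\subsection{Constrained problems with several criteria}

Pareto optimality for log-Chebyshev errors is examined in \cite{Gursoy}. For two criteria, Krivulin found all Pareto-optimal solutions without constraints \cite{K20}, with bounds on the ratios of ratings \cite{K21}, and with box constraints \cite{K22}. Subsequent work deals with max-ordering, lexicographic and weighted minimax solutions, and compares them with the classical methods on examples \cite{K24,K26}. The case for the tropical approach in \cite{K22} rests on the observation that the eigenvector and geometric mean methods do not easily accommodate constraints. To our knowledge, it has not been established whether this difficulty is inherent.

In this paper, we answer the question for all errors that are sums of a convex, piecewise smooth loss. With complete comparisons, the box-constrained bi-criteria problem has a solution of polynomial size if and only if the loss is piecewise linear or quadratic. In all other cases, there can be superpolynomially many changes of the winner, and it is NP-hard to decide whether an alternative can win (Theorem~\ref{T-main}). Neither obstruction depends on the form in which solutions are written. The eigenvector error is intractable in the same sense. The geometric mean method lies on the border: it is tractable for complete matrices, but not when some comparisons are missing. All methods in the classification that remain tractable for incomplete matrices have solutions given by tropical Kleene stars.

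Exponentially long solution paths are known for parametric network problems \cite{Carstensen} and quadratic programs \cite{Gaertner}, and the use of such paths to encode NP-hard problems appears in \cite{Disser}. The closest construction to ours is that of Scellier and Mishra \cite{Scellier}, who simulate rectifier neural networks by circuits of resistors and diodes. We use two ideas found there: mirrored nodes to represent negative weights, and weak feedback between layers. We also use iterated tent maps, as in \cite{Telgarsky}. The simulation in \cite{Scellier} chooses the graph and the conductances freely. In our problem, all pairs enter with the same weight and the same prescribed nonlinear loss. The main task is therefore to cancel the unwanted interactions exactly, since even small remainders would swamp the signals of interest.

The text proceeds as follows. Section~\ref{S-problem} formulates the problem, and Section~\ref{S-prelim} collects auxiliary results. Section~\ref{S-easy} solves the tractable problems, and Section~\ref{S-hard} proves the lower bounds. Section~\ref{S-app} derives the classification and gives examples. Section~\ref{S-concl} contains final remarks.

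\section{Approximation based solutions}
\label{S-problem}

Suppose that $n$ alternatives are compared under two criteria, with results $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$. The compared pairs form a connected graph $\Gamma$, the same for both criteria. The comparisons are \emph{complete} if $\Gamma$ contains all pairs. We take logarithms to base $2$ and write $y_i=\log x_i$.

A \emph{loss} is a nonzero even convex function $\varphi:\mathbb{R}\to\mathbb{R}$ with $\varphi(0)=0$ that is twice continuously differentiable outside a finite set. It defines the error
\begin{equation*}
E_A(\bm{y})=\sum_{\{i,j\}\in\Gamma}\varphi(y_i-y_j-\log a_{ij}),
\end{equation*}
and likewise $E_B$. Given positive vectors $\bm{g}\leq\bm{h}$, we consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}}&&&(E_A,\ E_B);\\
\text{s.t.}&&&\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P}
\end{equation}
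We also consider \eqref{P} with the log-Chebyshev error and the eigenvector error,
\begin{equation*}
\max_{\{i,j\}\in\Gamma}|y_i-y_j-\log a_{ij}|
\qquad\text{and}\qquad
\max_{i}\sum_{j}a_{ij}x_j/x_i.
\end{equation*}
By the Collatz--Wielandt formula \cite{Horn}, the Perron vector of $\bm{A}$ minimizes the latter when there are no constraints.

A feasible vector is Pareto-optimal if no feasible vector improves one error without worsening the other. These vectors form the Pareto set, and their pairs of errors form the Pareto front, which we order by the value of $E_A$. An alternative is the \emph{winner} at a point of the front if it is rated strictly above all others in every solution with these errors. An instance has $L$ \emph{changes of winner} if there are $L+1$ points in order along the front, each with a winner, such that consecutive winners differ. The \emph{possible winner problem} asks whether a given alternative is rated strictly above all others in some Pareto-optimal solution.

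We call an error \emph{tractable} if the Pareto set, in the coordinates $\bm{y}$, is always a union of polynomially many polytopes whose linear descriptions can be found in polynomial time. The descriptions may involve auxiliary variables. We call an error \emph{intractable} if the possible winner problem is NP-hard and, for every $k$, some instance with $O(k^2)$ alternatives has $2^k$ changes of winner.

In statements about computation, the loss is fixed and the logarithms of the data are rational. For the eigenvector error, the data themselves are rational. If $\varphi''$ is constant outside a finite set, these statements assume that the breakpoints and coefficients of $\varphi$ are rational. Other losses need no such assumption.

\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Weighted sums and winners}

For $0\leq w\leq1$, let $Y(w)$ be the set of feasible minimizers of $E_w=(1-w)E_A+wE_B$. We use the following standard facts on convex errors \cite{Ehrgott}. Every Pareto-optimal vector lies in some $Y(w)$, and every vector in $Y(w)$ with $0<w<1$ is Pareto-optimal. For piecewise linear errors, the weights $0<w<1$ give the whole Pareto set. If $\bm{y}\in Y(w)$ and $\bm{y}'\in Y(w')$ with $w<w'$, then $E_A(\bm{y})\leq E_A(\bm{y}')$.

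\begin{lemma}
\label{L-winners}
If the Pareto set is a union of $T$ polytopes, then there are fewer than $nT$ changes of winner, and the possible winner problem reduces to $T$ linear programs.
\end{lemma}
\begin{proof}
For each polytope and each $i$, consider the convex subset on which alternative $i$ is strictly on top. One linear program tests whether this subset is empty. Its image under $E_A$ is an interval, at whose points no alternative other than $i$ is the winner. Hence, in a sequence of points with different consecutive winners, at most one point has a solution in this subset. There are $nT$ subsets, and every point of the sequence has a solution in one of them.
\end{proof}

Thus no error is both tractable and intractable, whether or not $\mathrm{P}=\mathrm{NP}$.

\subsection{Tropical inequalities}

In max-algebra, nonnegative matrices are added and multiplied with $\oplus=\max$ in place of the usual sum. For a matrix $\bm{C}$ of order $n$, the Kleene star is $\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1}$. For a positive vector $\bm{h}$, the transposed vector of reciprocals is $\bm{h}^{-}$. Max-algebra products occur only in the next lemma, in Theorem~\ref{T-linear} and in the proof of Corollary~\ref{C-lp}.

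\begin{lemma}[\cite{K22}]
\label{L-star}
Let $\bm{g}$ and $\bm{h}$ be positive. If the system $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ is solvable, then its solutions are the vectors $\bm{x}=\bm{C}^{\ast}\bm{u}$ with $\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{C}^{\ast})^{-}$.
\end{lemma}

\subsection{Ramp networks}

Put $t_{+}=\max(t,0)$ and $\ramp(t)=t_{+}-(t-1)_{+}$. A \emph{network} has layers $0,\ldots,D$. Layer $0$ consists of one input with value $z_0$, and the other layers consist of gates. Each gate $v$ has a value $z_v$ and an affine form $I_v$ in at most two values of the preceding layer. The coefficients are integers of modulus at most $8$, and the constant term is an integer of modulus at most $6$. The \emph{output} is one more such form $I$ in the values of layer $D$.

A \emph{run} is a family of continuous functions $z_v(w)$ on $[0,1]$ such that
\begin{equation}
|z_0-w|\leq1/16,
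\qquad
|z_v-\ramp(I_v)|\leq1/16
\quad\text{for all gates }v.
\label{I-run}
\end{equation}
The run is \emph{exact} if all these differences vanish.

\begin{lemma}
\label{L-networks}
The following statements hold.
\begin{enumerate}
\item For every $k\geq1$, there is a network with $k$ layers of two gates such that, in every run, the output is alternately at most $-3/4$ and at least $3/4$ at some $2^k+1$ increasing values of $w$.
\item From a 3-CNF formula one can construct in polynomial time a network such that, in every run, $I\geq3/4$ for some $w$ if the formula is satisfiable, and $I\leq-3/4$ for all $w$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r_0=z_0$. In layer $j$, take gates with the forms $8r_{j-1}-1$ and $8r_{j-1}-6$, and let $r_j$ be the value of the first minus that of the second. By \eqref{I-run},
\begin{equation}
r_j\leq\tfrac18\quad\text{if }r_{j-1}\notin(\tfrac18,\tfrac78),
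\qquad
r_j\geq\tfrac78\quad\text{if }r_{j-1}\in[\tfrac14,\tfrac34].
\label{I-tent}
\end{equation}
Suppose that $r_{j-1}$ is alternately at most $1/8$ and at least $7/8$ at $2^{j-1}+1$ points, as is true for $j=1$. Then $r_j\leq1/8$ at all these points, and by continuity $r_j\geq7/8$ somewhere between any two consecutive ones. The output $2r_k-1$ proves the first statement.

Now take a formula in $k$ variables. Call a value \emph{low} if it is at most $1/16$, and \emph{high} if it is at least $15/16$. Add to layer $j$ two gates with the forms $8r_{j-1}-4$ and $4-8r_{j-1}$, which represent the $j$th variable and its negation. For every $w$, at least one of them is low.

Suppose that the image of a closed interval under $r_{j-1}$ contains $[1/8,7/8]$. Then one closed subinterval is mapped onto $[3/4,7/8]$ and another onto $[1/8,1/4]$. The gate of the variable is high on the first, and that of its negation on the second. By \eqref{I-tent}, the image of either subinterval under $r_j$ contains $[1/8,7/8]$. By induction, for every truth assignment there is $w$ at which the gates of all true literals are high.

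We evaluate the formula with the gates $4z+4z'-1$ for disjunction, $4z+4z'-6$ for conjunction, and $4z-1$ for copying a value to the next layer. All values lie in $[-1/16,17/16]$. Hence a disjunction is high if one argument is high and low if both are low, the dual statement holds for conjunction, and copying preserves low and high values. Let the output be $2z-1$, where $z$ is the value of the whole formula. If the formula is satisfiable, then $z$ is high for some $w$. Otherwise, for any $w$, choose an assignment whose false literals all have low gates. Every false subformula is then low, and so is $z$.
\end{proof}

\section{Bi-objective problems with compact solutions}
\label{S-easy}

\subsection{Piecewise linear losses}

Let $\varphi$ be piecewise linear. Denote by $\Sigma$ the set of sums of at most $n^2/4$ slopes of $\varphi$, with repetitions allowed. This set is symmetric, and its size is polynomial in $n$. The numbers $s/(s-t)$ with $s,t\in\Sigma$ and $s>0>t$ divide $(0,1)$ into open intervals. Let $W$ consist of these numbers and the midpoints of the intervals. It does not depend on the comparisons or the bounds. For $\varphi(t)=|t|$, we have $|W|\leq n^4/8+1$.

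\begin{theorem}
\label{T-linear}
Let $\varphi$ be piecewise linear and $\Gamma$ arbitrary. One can find in polynomial time matrices $\bm{C}_w$ and vectors $\bm{g}_w,\bm{h}_w$ such that the Pareto-optimal solutions of \eqref{P} are exactly the vectors given in max-algebra by
\begin{equation*}
\bm{x}=\bm{C}_w^{\ast}\bm{u},
\qquad
\bm{g}_w\leq\bm{u}\leq(\bm{h}_w^{-}\bm{C}_w^{\ast})^{-},
\qquad
w\in W.
\end{equation*}
For each $w$, these vectors form a polytope in the coordinates $\bm{y}$.
\end{theorem}
\begin{proof}
The hyperplanes on which a residual equals a breakpoint of $\varphi$ subdivide the box into cells, on each of which both errors are affine. The direction $\bm{d}$ of an edge of the subdivision is determined by equations of the form $d_i=d_j$ and $d_i=0$. It is therefore proportional to the indicator vector of a set of alternatives. Along this vector, at most $n^2/4$ residuals of each matrix change, each at rate $\pm1$. Hence the errors change at rates $s,t\in\Sigma$.

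By convexity, a vertex lies in $Y(w)$ if and only if $E_w$ does not decrease along any edge that leaves it. These conditions read $(1-w)s+wt\geq0$ with $s,t\in\Sigma$, and their truth is constant on each of the open intervals above. The set $Y(w)$ is a convex union of cells, and so is the convex hull of the vertices it contains. It is thus constant on each interval, and the Pareto set is the union of $Y(w)$ over $w\in W$.

Fix $w\in W$ and $\bm{y}^0\in Y(w)$. By the optimality conditions, we can choose a supporting line to $\varphi$ at each residual of $\bm{y}^0$ with the following property. If every term of $E_w$ is replaced by its line, the resulting affine function $\Lambda\leq E_w$ attains its minimum over the box at $\bm{y}^0$. Both $\bm{y}^0$ and the slopes of the lines are found by linear programming.

Since $\Lambda(\bm{y}^0)=E_w(\bm{y}^0)$, a feasible vector lies in $Y(w)$ if and only if it minimizes $\Lambda$ and every term agrees with its line. The first condition fixes some coordinates at their bounds, which gives a box $\bm{g}_w\leq\bm{x}\leq\bm{h}_w$. The second confines the differences $y_i-y_j$ to closed intervals, which gives a max-algebra inequality $\bm{C}_w\bm{x}\leq\bm{x}$. It remains to apply Lemma~\ref{L-star}.
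\end{proof}

\subsection{Quadratic loss}

We write $\med$ for the median of three numbers, and define
\begin{equation*}
d_i(w)=\frac1n\sum_{j:\{i,j\}\in\Gamma}\bigl((1-w)\log a_{ij}+w\log b_{ij}\bigr).
\end{equation*}

\begin{theorem}
\label{T-quadratic}
Let $\varphi(t)=t^2$, and let $k$ alternatives have a missing comparison. Then the Pareto set is a union of at most $3^k(2n^2+n+1)$ polytopes, each given by an explicit linear system of polynomial size. For $k=0$, it consists of the vectors that satisfy, for some $w\in[0,1]$,
\begin{equation}
y_i=\med\bigl(\log g_i,\ c+d_i(w),\ \log h_i\bigr)\quad\text{for all }i,
\qquad
c=\frac1n\sum_{j=1}^{n}y_j.
\label{E-med}
\end{equation}
\end{theorem}
\begin{proof}
By strict convexity of $\varphi$, all vectors in $Y(w)$ have the same residuals, and thus the same errors. A vector dominating one of them would also lie in $Y(w)$, which is impossible. Hence the Pareto set is the union of $Y(w)$ over $w\in[0,1]$.

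A feasible $\bm{y}$ lies in $Y(w)$ if and only if each $i$ satisfies one of three conditions: $\partial_iE_w=0$; or $\partial_iE_w\geq0$ and $y_i=\log g_i$; or $\partial_iE_w\leq0$ and $y_i=\log h_i$. These conditions are linear in $(\bm{y},w)$. If $i$ is compared with all other alternatives, then $\partial_iE_w=2n(y_i-c-d_i(w))$, and they reduce to the formula for $y_i$ in \eqref{E-med}.

The lines $c+d_i(w)=\log g_i$ and $c+d_i(w)=\log h_i$ cut the $(c,w)$-plane into at most $2n^2+n+1$ closed regions, on each of which all medians are affine. A choice of a region and of one condition for each of the remaining $k$ alternatives gives a linear system in $(\bm{y},c,w)$. The projections of the solution sets are the required polytopes.
\end{proof}

In particular, the possible winner problem for the quadratic loss belongs to NP, since one can guess the linear system.

\section{Bi-objective problems without compact solutions}
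\label{S-hard}

\subsection{Symmetric instances}

We first construct instances in which selected pairs of variables interact with prescribed signs and weights. For real $p_1$ and $p_2$, define the even functions
\begin{equation*}
P(t)=\varphi(t+p_1)+\varphi(t-p_1),
\qquad
Q(t)=\varphi(t+p_2)+\varphi(t-p_2).
\end{equation*}
We put $R=P-Q$ in the \emph{complete variant} of the construction, and $R=P$ in the \emph{incomplete variant}.

Take variables $\xi_1,\ldots,\xi_N$ in closed intervals $J_v\subset[-\varepsilon,\varepsilon]$. Take integer \emph{link weights} $c_{uv}=c_{vu}$ with $|c_{uv}|\leq8$ and $c_{vv}=0$, and real \emph{targets} $t_v^A,t_v^B$. Define
\begin{multline}
F_w(\bm{\xi})
=8\sum_{u<v}\bigl(P(\xi_u-\xi_v)+P(\xi_u+\xi_v)\bigr)
-\sum_{u<v}|c_{uv}|\,R\bigl(\xi_u+\sgn(c_{uv})\xi_v\bigr)
\\
+\sum_{v}\bigl(4P(2\xi_v)+16(1-w)P(\xi_v-t_v^A)+16wP(\xi_v-t_v^B)\bigr).
\label{E-F}
\end{multline}

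\begin{lemma}
\label{L-symmetric}
Let $P(\xi-t_v^A)$ and $P(\xi-t_v^B)$ be strictly convex in $\xi\in J_v$ for every $v$. Then $F_w$ has a unique minimizer $\bm{\xi}(w)$, which is continuous in $w\in[0,1]$. Moreover, there is an explicit instance of \eqref{P} with $32(N+1)$ alternatives, complete in the complete variant, with the following properties.
\begin{enumerate}
\item The Pareto set is a curve $\bm{y}(w)$, $0\leq w\leq1$, which traverses the front in order. Each point of the front has one solution.
\item One designated alternative is the winner if $\xi_N(w)>0$, another is the winner if $\xi_N(w)<0$, and the two are tied if $\xi_N(w)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The alternatives are the triples $(v,\sigma,r)$ with $1\leq v\leq N+1$, $\sigma=\pm1$ and $r\in\mathbb{Z}_{16}$. Put $\eta_{v\sigma r}=\sigma y_{v\sigma r}$, and impose the constraints $\eta_{v\sigma r}\in J_v$, where $J_{N+1}=\{0\}$.

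For $u<v$, let the logarithm of the comparison of $(u,\sigma,r)$ with $(v,\sigma',r')$ be $\sigma o_{uv}(s,d)$, where $s=\sigma\sigma'$ and $d\in\{0,\ldots,15\}$ is the residue of $r-r'$. For the matrix $\bm{A}$, we set
\begin{equation*}
o_{uv}(s,d)=
\begin{cases}
t_u^A+(-1)^dp_1,&\text{if }v=N+1;\\
(-1)^dp_2,&\text{if }v\leq N,\ s=-\sgn(c_{uv})\text{ and }d<2|c_{uv}|;\\
(-1)^dp_1,&\text{otherwise}.
\end{cases}
\end{equation*}
For $\bm{B}$, we replace $t_u^A$ by $t_u^B$. In the incomplete variant, the comparisons in the second line are omitted, which leaves $\Gamma$ connected. In both matrices, the logarithm of the comparison of $(v,+1,r)$ with $(v,-1,r')$ is $(-1)^{r-r'}p_1$, and that of $(v,\sigma,r)$ with $(v,\sigma,r')$ is zero.

Since $\varphi$ is even, the terms of the errors are
\begin{gather*}
\varphi\bigl(\eta_{u\sigma r}-s\eta_{v\sigma'r'}-o_{uv}(s,d)\bigr),
\\
\varphi\bigl(\eta_{v,+1,r}+\eta_{v,-1,r'}-(-1)^{r-r'}p_1\bigr),
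\qquad
\varphi(\eta_{v\sigma r}-\eta_{v\sigma r'}).
\end{gather*}
The comparisons of $(v,\sigma,r)$ with the group $N+1$ contribute $16P(\eta_{v\sigma r}-t_v^A)$ to $E_A$, and similarly to $E_B$. Both errors are therefore strictly convex on the box. Thus $E_w$ has a unique minimizer, which is continuous in $w$ by compactness, and the first property follows.

The errors and the constraints are invariant under the permutations $\sigma\mapsto-\sigma$ and $r\mapsto r+1$ of the variables $\eta$. By uniqueness, the minimizer satisfies $\eta_{v\sigma r}=\xi_v$ for all $\sigma$ and $r$. For two groups, each pair $(s,d)$ occurs $32$ times, and the terms within group $v$ sum to $128P(2\xi_v)$. Hence $E_w$ equals $32F_w$ plus a constant on such vectors, which proves the claim about $F_w$.

Finally, add $2\varepsilon$ to the coordinates $y$ of $(N,+1,0)$ and $(N+1,+1,0)$. Shift their bounds and comparisons accordingly, so that no residual changes. These alternatives now have logarithmic ratings $2\varepsilon+\xi_N(w)$ and $2\varepsilon$, while all others have at most $\varepsilon$. This gives the second property.
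\end{proof}

The derivative of the first sum in \eqref{E-F} with respect to $\xi_v$ vanishes at $\xi_v=0$, whatever the other variables are. This is the exact cancellation on which the next proof relies.

\subsection{Losses with varying curvature and incomplete comparisons}

\begin{theorem}
\label{T-smooth}
Suppose that either $\varphi''$ is not constant outside the exceptional finite set, or $\varphi$ is not piecewise linear and comparisons may be missing. Then for every $k$ there is an instance with $O(k)$ alternatives and $2^k$ changes of winner, and the possible winner problem is NP-hard. All comparisons and bounds can be taken from a finite set that depends only on $\varphi$. In the first case, the comparisons are complete.
\end{theorem}
\begin{proof}
In the first case, we use the complete variant with rational points $p_1,p_2$ of smoothness such that $\varphi''(p_1)>\varphi''(p_2)$. In the second, we use the incomplete variant with $\varphi''(p_1)>0$. In both cases, $\kappa=P''(0)$ and $\delta=R''(0)$ satisfy $0<\delta\leq\kappa$. Let $\tau>0$ be a sufficiently small absolute constant. Fix a rational $\varepsilon>0$ such that
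\begin{equation*}
|P''-\kappa|\leq\tau\kappa,
\qquad
|R''-\delta|\leq\tau\delta
\qquad\text{on }[-2\varepsilon,2\varepsilon].
\end{equation*}
All constants in the terms $O(\tau)$ below are absolute.

Given a network with layers $0,\ldots,D$, we introduce an input variable in layer $0$, a unit variable $e_l$ in each layer $l$, and two variables $v',v''$ for each gate $v$. An output variable, numbered $N$, forms layer $D+1$. We link $e_l$ to $e_{l-1}$ with weight $1$.

Let a gate $v$ of layer $l$ have the form $I_v=\sum_uc_uz_u+b$. We link both $v'$ and $v''$ to $u'$ with weight $c_u$ and to $u''$ with weight $-c_u$. If $u$ is the input, we link them to the input variable with weight $c_u$ instead. We also link $v'$ and $v''$ to $e_{l-1}$ with weights $b$ and $b-1$, respectively. The output variable is linked in the same way as $v'$, according to the form $I$. All other weights are zero.

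Put $\Delta=\max_v\sum_u|c_{uv}|$, and add variables without links, if necessary, so that $N\geq\Delta^2/\tau$. Let $J_N=[-\varepsilon,\varepsilon]$ and $J_v=[0,\varepsilon]$ for $v\neq N$. The targets $(t^A,t^B)$ are $(\varepsilon,\varepsilon)$ for $e_0$, $(0,\varepsilon)$ for the input variable, and zero otherwise.

We begin with the optimality conditions at $\bm{\xi}=\bm{\xi}(w)$. Fix all variables except $\xi_v$. Since $P'$ and $R'$ are odd, the derivative of \eqref{E-F} at $\xi_v=0$ equals $-f_v$, where
\begin{equation}
f_v=\sum_uc_{uv}R'(\xi_u)+16\theta_vP'(\varepsilon).
\label{E-force}
\end{equation}
Here $\theta_v$ is $1$ for $e_0$, $w$ for the input variable, and $0$ otherwise. The second derivative on $J_v$ is $S(1+O(\tau))$ with $S=16\kappa(N+1)$, because the links contribute at most $2\delta\Delta\leq2\tau\kappa N$ in modulus. By the mean value theorem,
\begin{equation*}
\partial_vF_w(\bm{\xi})=S_v\xi_v-f_v,
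\qquad
S_v=S(1+O(\tau))\geq8\kappa N.
\end{equation*}
Since $|f_v|\leq(2\Delta+32)\kappa\varepsilon<S_v\varepsilon$, the minimum cannot occur at $\xi_v=\pm\varepsilon$. Therefore
\begin{equation}
\xi_v=(f_v)_{+}/S_v\quad(v\neq N),
\qquad
\xi_N=f_N/S_N.
\label{E-balance}
\end{equation}

Next, we bound the feedback. Let $m_l$ be the largest $|\xi_v|$ in layers $l$ and above, and zero if there are no such layers. For $l\geq1$, equations \eqref{E-force} and \eqref{E-balance} give $m_l\leq(\Delta/N)m_{l-1}$, and so
\begin{equation}
\Delta m_l\leq\tau m_{l-1}.
\label{I-feedback}
\end{equation}
In particular, $m_l$ is attained in layer $l$ for $l\leq D$.

The variables thus decay from layer to layer, and we measure them against the unit of their own layer. Put $\omega_l=\xi_{e_l}$, and $\zeta_v=\xi_v/\omega_l$ for $v$ in layer $l$. Let $z_0$ be the value of $\zeta$ at the input variable, and let $z_v=\zeta_{v'}-\zeta_{v''}$ for a gate $v$. We show by induction on $l$ that $\omega_l>0$, that $\zeta_v\leq25$ in layer $l$, and that \eqref{I-run} holds in this layer.

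In layer $0$, the sum in \eqref{E-force} has modulus at most $2\delta\Delta m_1\leq2\tau\kappa\varepsilon$, whereas $P'(\varepsilon)\geq\kappa\varepsilon/2$. Hence $f_v=16P'(\varepsilon)(\theta_v+O(\tau))$. This gives $\omega_0>0$ and $z_0=w+O(\tau)$.

Assume the claim for layer $l$, and take a variable $j$ in layer $l+1$. By \eqref{I-feedback}, its links to layer $l+2$ contribute at most $2\delta\tau m_l\leq50\delta\tau\omega_l$ to $|f_j|$. Its links to layer $l$ have total absolute weight at most $39$. As $R'(\xi)=\delta\xi(1+O(\tau))$, we obtain
\begin{equation}
f_j=\delta\omega_l\Bigl(\sum_{u\text{ in layer }l}c_{uj}\zeta_u+O(\tau)\Bigr).
\label{E-step}
\end{equation}
For $j=e_{l+1},v',v''$, the sum equals $1$, $I_v$, $I_v-1$, respectively. Its modulus is at most $16\cdot\frac{17}{16}+7=24$. Now \eqref{E-balance} yields
\begin{equation*}
\omega_{l+1}=\frac{\delta\omega_l}{S}(1+O(\tau)),
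\quad
\zeta_{v'}=(I_v)_{+}+O(\tau),
\quad
\zeta_{v''}=(I_v-1)_{+}+O(\tau).
\end{equation*}
The constants do not depend on $l$, so one choice of $\tau$ completes the induction.

The functions $z_v(w)$ are continuous and therefore form a run. For the output variable, \eqref{E-step} reads $f_N=\delta\omega_D(I+O(\tau))$. Hence $\xi_N$ has the sign of $I$ whenever $|I|\geq3/4$.

We now apply Lemma~\ref{L-symmetric} to the networks of Lemma~\ref{L-networks}. For the first network, $\Delta=O(1)$ and $N=O(k)$, and there are $2^k$ changes of winner. For the second, $N$ is polynomial in the size of the formula, and the first designated alternative is a possible winner if and only if the formula is satisfiable. The logarithms of all data are combinations of $p_1,p_2,\varepsilon$ with bounded integer coefficients, and so belong to a fixed finite set.
\end{proof}

\subsection{Losses with constant curvature and a corner}

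One class of losses remains for complete comparisons, typified by $t^2+|t|$. Its links do not transmit proportional signals, and we use a digital construction instead.

\begin{theorem}
\label{T-corner}
Let $\varphi(t)=\kappa t^2/2+\psi(t)$, where $\kappa>0$ and $\psi$ is a piecewise linear loss. Then the error is intractable for complete comparisons.
\end{theorem}
\begin{proof}
Let $p_2$ be a breakpoint of $\psi$, at which the slope jumps by $\gamma>0$. Near zero, $Q(t)=Q(0)+\kappa t^2+\gamma|t|$. By taking $p_1$ large once the targets are chosen, we have $P(t)=P(0)+\kappa t^2$ at all arguments in \eqref{E-F}. Let $J_v=[-\varepsilon,\varepsilon]$ with $\varepsilon$ small, $\xi_v=\varepsilon z_v$ and $|c_{uv}|\leq1$. Up to a term independent of $\bm{z}$, the function $F_w/(\gamma\varepsilon)$ equals
\begin{equation*}
\sum_{u<v,\ c_{uv}\neq0}|z_u+c_{uv}z_v|
-\frac{32\kappa}{\gamma}\sum_v\bigl((1-w)t_v^A+wt_v^B\bigr)z_v
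+\nu\sum_vz_v^2,
\end{equation*}
where $\nu=16\kappa(N+1)\varepsilon/\gamma$. We can thus prescribe any linear part with coefficients affine in $w$, and make $\nu$ as small as we wish.

A weighted term $\lambda|z_u-\sigma z_v|$ with $\sigma=\pm1$ and $\nu<\lambda\leq1/2$ is obtained from a new variable $z$ and the terms
\begin{equation*}
|z-z_u|+|z-\sigma z_v|-(1-\lambda)(2z-z_u-\sigma z_v).
\end{equation*}
The slope in $z$ is at most $-2(1-\lambda)$ below $\max(z_u,\sigma z_v)$, and equals $2\lambda$ above it. Even with $\nu z^2$ added, the minimum over $[-1,1]$ is at $z=\max(z_u,\sigma z_v)$, where the displayed terms sum to $\lambda|z_u-\sigma z_v|$. After all such variables are eliminated, the quadratic part has Lipschitz constant at most $2N\nu$ in each remaining variable.

Take a formula in $k$ variables, built from literals by binary disjunctions and conjunctions. Represent its variables by $z_1,\ldots,z_k$, their negations by $-z_1,\ldots,-z_k$, and its connectives, in order of evaluation, by $z_{k+1},\ldots,z_K$. Define
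\begin{align*}
H_j&=\sum_{i<j}2^{-i}|z_j+z_i|-(2w-1)z_j,&&j\leq k;\\
H_j&=|z_j-l_j'|+|z_j-l_j''|\mp z_j,&&j>k.
\end{align*}
Here $l_j',l_j''$ are the arguments of the connective, and the minus sign is used for disjunction. Put $\rho=2^{-k-3}$, and realize $\sum_j\rho^jH_j$ as above, with $\nu\leq\rho^{K+1}/N$. This takes $N=O(k^2+K)$ variables and numbers of polynomial length. Renumber the variables in Lemma~\ref{L-symmetric} so that $z_K$ determines the winner.

Each $H_j$ has Lipschitz constant at most $2$ in each earlier variable. At the minimizer, $z_j$ therefore minimizes $H_j$ plus a function of $z_j$ with Lipschitz constant at most
\begin{equation*}
2\rho/(1-\rho)+2N\nu\rho^{-j}\leq6\rho<2^{-k}.
\end{equation*}
For $j>k$, all slopes of $H_j$ in $z_j$ have modulus at least $1$. Hence $z_j=\max(l_j',l_j'')$ for a disjunction, and $z_j=\min(l_j',l_j'')$ for a conjunction. If $z_K>0$ for some $w$, the formula is satisfied by declaring the $i$th variable true exactly when $z_i>0$.

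Conversely, take signs $\sigma_1,\ldots,\sigma_k$ and put $2w-1=\sum_{i=1}^k2^{-i}\sigma_i$. If $j\leq k$ and $z_i=\sigma_i$ for all $i<j$, then $|z_j+z_i|=1+\sigma_iz_j$. Thus $H_j$ is affine in $z_j$ with slope $-\sum_{i=j}^k2^{-i}\sigma_i$. This slope has the sign of $-\sigma_j$ and modulus at least $2^{-k}$, so $z_j=\sigma_j$. Every assignment therefore occurs for some $w$, and a satisfying one gives $z_K=1$. This proves NP-hardness.

If there are no connectives and $K=k$, then $z_K=\sigma_k$ alternates as these $2^k$ values of $w$ increase. Replacing $k$ by $k+1$, we obtain at least $2^k$ changes of winner with $O(k^2)$ alternatives.
\end{proof}

\subsection{Eigenvector error}

\begin{theorem}
\label{T-eigen}
For the eigenvector error and complete comparisons, there are instances with $O(k)$ alternatives and $2^k$ changes of winner for every $k$, and the possible winner problem is NP-hard.
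\end{theorem}
\begin{proof}
Take a network from Lemma~\ref{L-networks} and its exact run. We first express it by a recurrence with parameters $t\in[1,2]$ and $\lambda,\mu\in(0,2]$,
\begin{equation}
X_0=1,
\quad
X_1=t,
\quad
X_j=\max\bigl(\lambda(\bm{U}\bm{X})_j,\ \mu(\bm{V}\bm{X})_j\bigr)\quad(j\geq2).
\label{E-rec}
\end{equation}
The matrices $\bm{U},\bm{V}$ are nonnegative and integer, and their rows $j\geq2$ involve only earlier nodes. For linear forms $L,L'$ with nonnegative integer coefficients, two nodes with values $\mu L$ and $\lambda L'$ allow a third node to take the value $\lambda\mu\max(L,L')$.

We represent layer $l$ by a unit node $e=(\lambda\mu)^l$ and by two nodes for each $v$, whose difference is $ez_v(t-1)$. For $l=0$, we take $e=X_0$ and the difference $X_1-X_0$. Given layer $l$ and a gate $v$ of the next layer, write $eI_v=L-L'$, where $L,L'$ are forms with bounded coefficients that both contain $e$. The identities
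\begin{equation*}
e\ramp(I_v)=\max(L+e,L'+e)-\max(L,L'+e),
\qquad
e=\max(e,e)
\end{equation*}
then give layer $l+1$.

Finally, write $(\lambda\mu)^DI=L-L'$ in the same way, and let $Z$ be the sum of all nodes introduced so far. Add the nodes $X_{+}=\max(\lambda,\mu)(2L+Z)$ and $X_{-}=\max(\lambda,\mu)(2L'+Z+X_0)$, so that
\begin{equation}
X_{+}-X_{-}=\max(\lambda,\mu)\bigl(2(\lambda\mu)^DI(t-1)-1\bigr).
\label{E-gap}
\end{equation}
The number $n$ of nodes is linear in the size of the network. The row sums of $\bm{U}$ and $\bm{V}$ are bounded, except for the last two, which are $O(n)$. Hence all values are at most some integer $H=2^{O(n)}$. Moreover, errors of size $O(\eta)$ in the parameters and equations of \eqref{E-rec} change the values by at most $2^{O(n)}\eta$. We fix $\eta=2^{-Cn}$ with a large integer constant $C$, so that these changes are less than $1/10$.

Let $u_{01}=1$ and $v_{10}=1$ be the only nonzero entries in rows $0$ and $1$ of $\bm{U}$ and $\bm{V}$. Put $M=nH/\eta$. Define $a_{ij}=Mu_{ij}$ and $a_{ji}=1/a_{ij}$ whenever $u_{ij}>0$, and let all other entries be $1$. Define $\bm{B}$ from $\bm{V}$ likewise. The entries of $\bm{A}-M\bm{U}$ and $\bm{B}-M\bm{V}$ lie in $[0,1]$. We impose the constraints
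\begin{equation*}
x_0=1,
\qquad
1\leq x_1\leq2,
\qquad
\eta\leq x_j\leq H\quad(j\geq2).
\end{equation*}
Rows $0$ and $1$ show that the errors $(\alpha,\beta)$ of any feasible vector satisfy $\alpha\geq Mx_1$ and $\beta\geq M/x_1$. Let $\widehat{\bm{x}}(t)$ be the solution of \eqref{E-rec} with $\lambda=1/t$ and $\mu=t$. Its entries are at least $1/2$, so it is feasible and has errors at most $M(t+2\eta)$ and $M(1/t+2\eta)$.

Let $\bm{x}$ be Pareto-optimal with errors $(\alpha,\beta)$. Then
\begin{equation*}
x_j=\max\bigl(\eta,\ (\bm{A}\bm{x})_j/\alpha,\ (\bm{B}\bm{x})_j/\beta\bigr)\qquad(j\geq2).
\end{equation*}
Otherwise, a small decrease of $x_j$ would reduce both errors, because the matrices are positive. Thus $\bm{x}$ satisfies \eqref{E-rec} up to $O(\eta)$, with $t=x_1$, $\lambda=M/\alpha$ and $\mu=M/\beta$. Also $\max(\lambda,\mu)\geq1/2$, since otherwise $\widehat{\bm{x}}(1)$ dominates $\bm{x}$. If the output of the network is always negative, \eqref{E-gap} gives $x_{+}<x_{-}$, and the alternative $+$ is not a possible winner.

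Conversely, for given $t$, take a point $(\alpha,\beta)$ of the front whose coordinates do not exceed the errors of $\widehat{\bm{x}}(t)$. Every solution at this point satisfies
\begin{equation*}
x_1\leq\alpha/M\leq t+2\eta,
\qquad
1/x_1\leq\beta/M\leq1/t+2\eta.
\end{equation*}
Hence $(x_1,\lambda,\mu)=(t,1/t,t)+O(\eta)$, and $\bm{x}$ is within $1/10$ of $\widehat{\bm{x}}(t)$ in each entry. The last two entries of $\widehat{\bm{x}}(t)$ exceed all others by at least $1$. By \eqref{E-gap}, the winner is $+$ if $I(t-1)\geq3/4$, and $-$ if $I(t-1)\leq-3/4$. This proves NP-hardness.

The output has Lipschitz constant $2^{O(n)}$, so the points at which it alternates are at least $2^{-O(n)}$ apart. Since $\alpha=M(t+O(\eta))$, the corresponding points of the front occur in the same order when $C$ is large. This gives $2^k$ changes of winner.
\end{proof}

\section{Application to bi-criteria decision problems}
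\label{S-app}

We now combine the results into the classification.

\begin{theorem}
\label{T-main}
For every loss $\varphi$, the following statements hold for problem \eqref{P}.
\begin{enumerate}
\item With complete comparisons, the error is tractable if $\varphi$ is piecewise linear or a multiple of $t^2$, and is intractable otherwise.
\item With missing comparisons allowed, the error is tractable if $\varphi$ is piecewise linear, and is intractable otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement follows from Theorems~\ref{T-linear} and~\ref{T-smooth}. For the first, Theorem~\ref{T-smooth} applies unless $\varphi''$ equals a constant $\kappa\geq0$ outside a finite set. In that case, $\psi=\varphi-\kappa t^2/2$ is even, convex and piecewise linear, and $\psi(0)=0$. If $\kappa=0$, we apply Theorem~\ref{T-linear}. If $\psi=0$, we apply Theorem~\ref{T-quadratic} with $k=0$. Otherwise, we apply Theorem~\ref{T-corner}.
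\end{proof}

\begin{corollary}
\label{C-lp}
Let the error be the $\ell_p$ norm of the logarithmic residuals, where $1\leq p\leq\infty$. With complete comparisons, it is tractable for $p=1,2,\infty$. With missing comparisons allowed, it is tractable for $p=1,\infty$. In all other cases it is intractable, and there can be $2^{\Omega(n)}$ changes of winner.
\end{corollary}
\begin{proof}
For finite $p$, raising the errors to the power $p$ does not alter the Pareto set. We apply Theorems~\ref{T-main} and~\ref{T-smooth} to $\varphi(t)=|t|^p$.

For $p=\infty$, we use the main theorem of \cite{K22}, with zeros for the missing entries. In logarithmic coordinates, it gives the front as a point or as an arc of the graph of a maximum of $O(n^2)$ affine functions. The coefficients and endpoints are explicit in terms of the max-algebra sums $\bm{F}_{km}$, $k+m\leq n$, of all products of $k$ factors $\bm{B}$ and $m$ factors $\bm{A}$. These sums are found in polynomial time from $\bm{F}_{km}=\bm{A}\bm{F}_{k,m-1}\oplus\bm{B}\bm{F}_{k-1,m}$. The solutions over a segment of the front are the feasible vectors whose errors do not exceed the coordinates of some point of the segment, and this is a linear system.
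\end{proof}

\begin{example}
Consider the weighted geometric mean method, that is, $\varphi(t)=t^2$, with missing comparisons. In the proof of Theorem~\ref{T-smooth}, we can take $p_1=0$ and $\varepsilon=1$. All comparisons and bounds are then powers of two between $1/8$ and $8$, and so lie on the usual scale from $1/9$ to $9$. On such data, the possible winner problem is NP-complete. The instances with $2^{\Omega(n)}$ changes of winner omit at most $2\Delta=O(1)$ comparisons per alternative. In particular, the factor $3^k$ in Theorem~\ref{T-quadratic} cannot be replaced by $2^{o(k)}$.
\end{example}

\begin{example}
The objective in \cite{K22} is $\max_{i,j}a_{ij}x_j/x_i$. Replacing the maximum by the sum gives, up to an additive constant, the error with the loss $2^t+2^{-t}-2$. Its second derivative is not constant, so this change makes the problem intractable.
\end{example}

\begin{example}
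The four-alternative problem in \cite{K22} has complete matrices with row products $(24,1/18,2,3/8)$ and $(16,1/12,3,1/4)$. Its constraints are $x_1=1$, $x_2\leq1/6$ and $x_3,x_4\leq1$, to which we add the inactive bounds $x_i\geq1/10$. For the quadratic loss, \eqref{E-med} holds for every $w$ with $2^c=6^{-1/2}(3/4)^{1/8}$ and with $x_2$ at its upper bound. All Pareto-optimal solutions are thus
\begin{equation*}
\bm{x}\approx\bigl(1,\ 1/6,\ 0.468\,(3/2)^{w/4},\ 0.308\,(2/3)^{w/4}\bigr)^T,
\qquad
0\leq w\leq1.
\end{equation*}
They give the same ranking as the log-Chebyshev solution $(1,1/6,1/2,1/4)^T$ of \cite{K22}.
\end{example}

\section{Conclusions}
\label{S-concl}

We have determined, for all convex piecewise smooth losses, when the box-constrained bi-criteria rating problem has a complete solution of polynomial size. The compact solution known for log-Chebyshev approximation has counterparts only for piecewise linear losses and, with complete comparisons, for the quadratic loss. For all other losses, and for the eigenvector error, the Pareto front can carry superpolynomially many changes of winner. Unless $\mathrm{P}=\mathrm{NP}$, no description of the solutions can then be both constructed and searched for a possible winner in polynomial time.

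The lower bounds concern exact solutions in the worst case. The relative differences between the two leading ratings in our instances can be exponentially small, and the results do not prevent numerical approximation of the Pareto set. Theorem~\ref{T-eigen} concerns the optimization problem that defines the principal eigenvector, and not the weighted sum of eigenvectors used in the analytic hierarchy process.

Two questions remain open. The first is whether the bound $2^{\Omega(\sqrt{n})}$ in Theorem~\ref{T-corner} can be raised to $2^{\Omega(n)}$. The second is the classification without constraints, since our constructions make essential use of the bounds on the ratings.

\end{document}
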